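\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ci}[3]{#1 \perp\!\!\!\perp #2 \mid #3}
\newcommand{\dsep}[3]{#1 \perp #2 \mid #3}

\title{A short proof of the $d$-separation theorem for\\
generalised Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalised Bayesian network, the unobserved nodes of a causal structure
may emit quantum or more general systems. Henson, Lal and Pusey showed that
$d$-separation still identifies exactly those conditional independences which
the graph forces on the observed nodes. We give a short, self-contained proof
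of both directions, reading $d$-separation as the existence of a two-colouring.
Firstly, a colouring splits the circuit in two, which gives soundness.
Secondly, we let every node guess its colour and report any disagreement with
its parents. Conditional independence in this one network forces a separating
colouring to exist. This replaces the classical completeness theorem, on which
the original proof relies, by an argument of a few lines.
\end{abstract}

\section{Introduction}

Bell's theorem \cite{bell} can be read as saying that a causal structure allows
more correlations when its hidden causes are quantum than when they are
classical \cite{wood}. It is natural to ask which rules of causal reasoning
survive such a change of theory. The most basic rule is $d$-separation
\cite{verma}, by which conditional independences are read off a graph.

The main theorem of Henson, Lal and Pusey (HLP) \cite[Theorem 22]{hlp} is that
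this rule survives when the hidden causes range over all causal
operational-probabilistic theories. It is \emph{sound}: every independence it
predicts among observed nodes holds. It is also \emph{complete}: no other
conditional independence holds in every model. HLP derive soundness from three
lemmas. For completeness they invoke the classical theorem
\cite{gp,gvp,meek}, which has a substantial proof of its own.

\paragraph{Our contribution.}
We prove the whole theorem from the definitions, without using either half of
the classical theorem. The proof consists of Lemmas~\ref{l:colour},
\ref{l:sound} and~\ref{l:complete}, which together take about a page.

The new idea is in completeness. Given the conditioning set $Z$, we run one
three-valued rule on the whole graph. Two runs of this network are obviously
possible: all coins show $0$, or all show $1$. If $X$ and $Y$ are independent
given $Z$, some run agrees with the first on $X$ and with the second on $Y$.
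The coins of that run are themselves a certificate of $d$-separation. We do not
select an active path, make paths disjoint, or calculate a probability.

For soundness we keep HLP's strategy of discarding irrelevant nodes and then
factorising. The saving there is in bookkeeping: because the nodes of $Z$ are
coloured too, the two factors are just the two colour classes.

\paragraph{Related work.}
The earlier completeness proofs known to us all work along an active path.
Geiger and Pearl \cite{gp} choose one with the fewest colliders and attach a
directed path from each collider into $Z$. Two rerouting arguments show that
the result is singly connected. They then construct a Gaussian distribution,
verify that it is Markov, and evaluate a determinant. The discrete case is due
to Geiger, Verma and Pearl \cite{gvp}. Meek \cite{meek} also passes to a singly
connected subgraph, and carries dependence along it using the weak transitivity
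and intersection rules. (He goes on to prove that almost every distribution is
faithful, which is not part of HLP's theorem.) A recent deterministic analogue,
by Zhang \emph{et al.}\ \cite{zhang}, likewise assigns functions to nodes
according to their roles on an active path. Lemma~\ref{l:complete} needs
neither the reduction to a subgraph nor the subsequent analysis.

Several of our ingredients are known. Lemma~\ref{l:colour} restates the pruning
test in Darwiche's book \cite[Chapter 4]{darwiche}, and is close to
\cite[Lemma 19]{hlp}. Proving soundness by factorising on an ancestral set goes
back to Lauritzen \emph{et al.}\ \cite{lauritzen}. Diagrammatic versions based
on disconnectedness appear in \cite{fritz}, for Markov categories, and in
\cite{diguardia}, for classical networks. Imposing constraints by conditioning
on the absence of an error is the familiar device of rejection sampling.
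Clashing messages are used in \cite{nobandegani} in an algorithm for deciding
$d$-separation. We are not aware of an earlier completeness proof of the kind
given here.

\paragraph{Plan of paper.}
Section~\ref{s:classical} fixes notation and expresses $d$-separation through
colourings. Section~\ref{s:general} recalls generalised networks, works through
an example, and proves the theorem. Appendix~\ref{s:binary}, which the proof
does not use, shows that completeness also holds when the outcome sets are
prescribed.

\section{Classical Bayesian networks}\label{s:classical}

\subsection{Distributions on graphs}

Throughout, $G$ is a finite directed acyclic graph (DAG). In a \emph{classical
network} on $G$, each node $v$ takes a value $s_v$ in a finite set, drawn from
a distribution that depends only on the values of its parents. The joint
distribution is the product of these conditional distributions.

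Let $X$, $Y$ and $Z$ be disjoint sets of nodes, with joint values $x$, $y$ and
$z$. Conditional independence, written $\ci{X}{Y}{Z}$, means that
\begin{equation}\label{e:ci}
P(x,y,z)\,P(z)=P(x,z)\,P(y,z)\qquad\text{for all }x,y,z.
\end{equation}
We write $X=0$ for the event that every node of $X$ has value $0$, and so on.

\subsection{A colouring criterion for $d$-separation}

Let $J$ consist of the nodes of $X\cup Y\cup Z$ and all their ancestors, and
let $m(v)$ consist of $v$ and its children. We use the same definition as HLP,
which comes from \cite{lauritzen}.

\begin{definition}
A \emph{pseudo-path} is a sequence of nodes of $J$ in which consecutive nodes
$p,q$ satisfy $m(p)\cap m(q)\cap J\neq\emptyset$. The sets $X$ and $Y$ are
\emph{$d$-separated} by $Z$, written $\dsep{X}{Y}{Z}$, if every pseudo-path
from $X$ to $Y$ meets $Z$.
\end{definition}

\begin{definition}
An edge $u\to v$ is \emph{live} if $u,v\in J$ and $u\notin Z$. A
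\emph{separating colouring} is a map $c\colon J\to\{0,1\}$ which is $0$ on $X$,
is $1$ on $Y$, and has $c(u)=c(v)$ for every live edge $u\to v$.
\end{definition}

\begin{lemma}\label{l:colour}
$\dsep{X}{Y}{Z}$ if and only if there is a separating colouring.
\end{lemma}

\begin{proof}
A separating colouring exists exactly when no undirected path of live edges
joins $X$ to $Y$. On such a path, any node of $Z$ is a common child of its two
neighbours, and these lie outside $Z$. Omitting the nodes of $Z$ therefore
leaves a pseudo-path from $X$ to $Y$ that avoids $Z$. Conversely, let $p,q$ be
consecutive on a pseudo-path that avoids $Z$, and take
$v\in m(p)\cap m(q)\cap J$. Each of $p,q$ equals $v$ or has a live edge to $v$.
So the ends of the pseudo-path are joined by a path of live edges.
\end{proof}

\section{Generalised Bayesian networks}\label{s:general}

\subsection{The circuit framework}

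An operational-probabilistic theory \cite{cdp} has \emph{systems}, drawn as
wires, and \emph{tests}, drawn as boxes. A test $\{\mathcal T_i\}$ has finitely
many outcomes $i$, and is \emph{deterministic} if it has only one. Tests
compose in sequence and in parallel to form circuits. A closed circuit, meaning
one with no loose wires, is a probability distribution over its outcomes. Two
closed circuits side by side give the product distribution.

The theory is \emph{causal} if each system has a unique deterministic effect
$\top$, that is, a unique deterministic test with no output wires. Summing over
the outcomes of any test with no output wires gives this effect. Consequently
every test satisfies
\begin{equation}\label{e:discard}
\sum_i(\top\otimes\dots\otimes\top)\circ\mathcal T_i
=\top\otimes\dots\otimes\top ,
\end{equation}
with one $\top$ for each output wire on the left and one for each input wire on
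the right. Indeed, both sides are deterministic effects on the input system. An
empty product is the number $1$.

\subsection{Definition of the networks}

\begin{definition}[HLP]
A \emph{generalised DAG} is a DAG in which each node is declared
\emph{observed} or \emph{unobserved}. A distribution $P$ on its observed nodes
is \emph{generalised Markov} if it is obtained as follows, in some causal
theory.
\begin{enumerate}
\item Each edge leaving an unobserved node is a wire carrying its own system.
No other edge is a wire.
\item For each value of its observed parents, each node has a test from its
incoming wires to its outgoing wires. The outcome of an observed node is its
value. An unobserved node has a single outcome.
\item The probability of an assignment of values is that of the corresponding
outcomes, in the closed circuit of the tests which the assignment selects.
\end{enumerate}
\end{definition}

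\begin{example}[Classical networks]\label{ex:classical}
In classical probability theory, systems are finite sets and tests are
conditional distributions. The observed marginal of any classical network is
generalised Markov in this theory. The test at $v$ reads the values of the
parents and samples $s_v$. It reports $s_v$ as its outcome if $v$ is observed,
and otherwise copies $s_v$ onto every outgoing wire. Composing the tests sums
the joint distribution over the unobserved values.
\end{example}

\subsection{An example}

Both halves of the proof can be seen in the Bell scenario
\[
X\to A\leftarrow\Lambda\to B\leftarrow Y,
\]
where only the source $\Lambda$ is unobserved.

First take $Z=\{A\}$. Then $B\notin J$, and we obtain a separating colouring by
giving colour $1$ to $Y$ alone. Summing over Bob's outcome turns his
measurement into $\top$, whatever his setting. If the source prepares $\rho$
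and Alice measures $\{e_a(x)\}$, this leaves
\[
P(x,y,a)=\bigl[P(x)\,(e_a(x)\otimes\top)\circ\rho\bigr]\,\bigl[P(y)\bigr],
\]
with one factor for each colour.

Now take $Z=\{A,B\}$. All four edges are live, so there is no separating
colouring. Let every node toss a coin. The nodes $X$, $\Lambda$ and $Y$ adopt
their coins as their values. Each of $A$ and $B$ outputs $0$ if both its
parents match its coin, and an error symbol otherwise. Then $Z=0$ exactly when
all five coins agree. Given this event, the settings may both be $0$ or both be
$1$, but they cannot differ. Hence they are dependent.

\subsection{The $d$-separation theorem: general case}

From now on $X$, $Y$ and $Z$ are disjoint sets of observed nodes in a
generalised DAG $G$.

\begin{lemma}\label{l:sound}
If there is a separating colouring, then $\ci{X}{Y}{Z}$ in every generalised
Markov distribution $P$.
\end{lemma}

\begin{proof}
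Sum over the outcomes of the nodes outside $J$, taking children before parents.
The children of such a node $v$ are also outside $J$. So when we reach $v$, its
outcome selects no remaining test and each of its output wires ends in $\top$.
By \eqref{e:discard}, the sum replaces its test by $\top$ on each input wire.
We are left with the tests in $J$, and $\top$ on each wire leaving $J$.

Now fix $z$. An edge between nodes of different colours is not live, so it
starts in $Z$. It is therefore not a wire, and the value it passes on is fixed.
Thus we have two closed circuits, one of each colour, each depending only on
$z$ and on the outcomes of its own colour. Multiplying their probabilities and
summing over the outcomes in $J\setminus(X\cup Y\cup Z)$ gives
\[
P(x,y,z)=f(x,z)\,g(y,z).
\]
Both sides of \eqref{e:ci} now equal
$f(x,z)\,g(y,z)\sum_{x',y'}f(x',z)\,g(y',z)$.
\end{proof}

For the converse, we use a classical network that tries to guess a colouring.
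Every node $v$ tosses its own independent fair coin $c(v)\in\{0,1\}$ and takes
the value
\begin{equation}\label{e:rule}
s_v=\begin{cases}
* & \text{if some parent $u\notin Z$ of $v$ has $s_u\neq c(v)$},\\
c(v) & \text{otherwise, if $v\notin Z$},\\
0 & \text{otherwise, if $v\in Z$}.
\end{cases}
\end{equation}
The nodes of $Z$ thus reveal errors but hide their coins. Since the error
symbol $*$ matches neither side of a coin, it is passed along every live edge.
Let $P_Z$ be the distribution of the observed nodes. It is generalised Markov
by Example~\ref{ex:classical}.

\begin{lemma}\label{l:complete}
If $\ci{X}{Y}{Z}$ in $P_Z$, then there is a separating colouring.
\end{lemma}

\begin{proof}
If all the coins show the same bit, then every node outside $Z$ takes that bit
as its value, and $Z=0$. Hence $P_Z(X=0,Z=0)>0$ and $P_Z(Y=1,Z=0)>0$. By
\eqref{e:ci},
\[
P_Z(X=0,\;Y=1,\;Z=0)>0 .
\]
Fix coins $c$ that produce this event. A value $*$ at a node of $J$ would
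travel along a shortest directed path to $X\cup Y\cup Z$, since every edge of
such a path is live. But no node of $X\cup Y\cup Z$ has value $*$, so no node
of $J$ does. By \eqref{e:rule}, $c$ is therefore $0$ on $X$ and $1$ on $Y$, and
$c(u)=s_u=c(v)$ for every live edge $u\to v$.
\end{proof}

We can now state HLP's theorem.

\begin{theorem}\label{t:main}
Let $X$, $Y$ and $Z$ be disjoint sets of observed nodes in a generalised DAG
$G$.
\begin{itemize}
\item[(i)] If $\dsep{X}{Y}{Z}$, then $\ci{X}{Y}{Z}$ in every distribution that
is generalised Markov for $G$.
\item[(ii)] If $\ci{X}{Y}{Z}$ in every distribution that is generalised Markov
for $G$, then $\dsep{X}{Y}{Z}$.
\end{itemize}
\end{theorem}

\begin{proof}
Given Lemma~\ref{l:colour}, item (i) is Lemma~\ref{l:sound}, and item (ii)
follows from Lemma~\ref{l:complete}.
\end{proof}

\section{Conclusions}

One object serves for both directions of the theorem. A separating colouring
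factorises every generalised network, and conditional independence in the
network \eqref{e:rule} produces a separating colouring. Declaring all nodes
observed gives the classical $d$-separation theorem for finite variables as a
special case.

The argument proves a little more than item (ii) asks. The distribution $P_Z$
does not depend on $X$ or $Y$, so it witnesses every failure of $d$-separation
by $Z$ at once. Each such failure is visible in its support alone: given $Z=0$,
the events $X=0$ and $Y=1$ are possible separately but not together.

\appendix

\section{Prescribed outcome sets}\label{s:binary}

Theorem~\ref{t:main}, as in \cite{hlp}, leaves the finite outcome sets free,
and $P_Z$ uses three values. Classical completeness is known to hold for any
prescribed outcome sets with at least two elements \cite{gvp,meek}. Since
surplus values can be given probability zero, this refinement amounts to the
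following statement. We include a direct proof. Its minimal chain and
determinant are in the spirit of \cite{gp}, but the use of OR makes overlaps
between paths harmless.

\begin{prop}
If $X$ and $Y$ are not $d$-separated by $Z$, then $\ci{X}{Y}{Z}$ fails in some
classical network on $G$ with all values in $\{0,1\}$.
\end{prop}

\begin{proof}
For $r\in J$, let $D(r)$ be the set of nodes of $X\cup Y\cup Z$ reached from
$r$ by a directed path of live edges, possibly of length zero. A shortest
directed path to $X\cup Y\cup Z$ shows that $D(r)\neq\emptyset$. Consider
sequences
\[
t_0,r_1,t_1,\dots,r_k,t_k\qquad\text{with}\quad
t_0\in X,\quad t_k\in Y,\quad r_i\in J\setminus Z,\quad t_{i-1},t_i\in D(r_i).
\]
One exists. Take a pseudo-path $r_1,\dots,r_k$ from $X$ to $Y$ that avoids $Z$,
put $t_0=r_1$ and $t_k=r_k$, and for $0<i<k$ choose $t_i\in D(v)$ for some
$v\in m(r_i)\cap m(r_{i+1})\cap J$.

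Choose a sequence with $k$ least. Then $t_1,\dots,t_{k-1}\in Z$, or we could
truncate it. Also $t_j\in D(r_i)$ only for $j\in\{i-1,i\}$, or we could omit
the terms between $r_i$ and $t_j$. In particular the $r_i$ are distinct.

Give each $r_i$ an independent fair bit $b_i$. Let the nodes of $Z$ other than
the $t_j$ have the constant value $1$. Let every other node take the OR of its
own bit, if it has one, and the values of its parents outside $Z$. An empty OR
is $0$. The value of $t_j$ is then the OR of those $b_i$ with $t_j\in D(r_i)$.
So $s_{t_0}=b_1$, $s_{t_k}=b_k$, and $s_{t_j}=b_j\vee b_{j+1}$ for $0<j<k$.
Hence, for $\alpha,\beta\in\{0,1\}$,
\[
P(s_{t_0}=\alpha,\;s_{t_k}=\beta,\;Z=1)=2^{-k}\,(M^{k-1})_{\alpha\beta},
\qquad M=\begin{pmatrix}0&1\\1&1\end{pmatrix}.
\]
As $\det M=-1$, this matrix of probabilities has rank two. If $\ci{X}{Y}{Z}$
held, its rank would be at most one.
\end{proof}

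\end{document}
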